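# Can coverage conditions replace low rank in partially observable reinforcement learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

For partially observable Markov decision processes (POMDPs) with revealing observations, known polynomial sample complexity bounds scale with the number of hidden states or the rank of the dynamics. We determine when coverage of the hidden states can replace these parameters, given a finite realizable model class. If a single observation is revealing, $L^p$ coverability suffices, and the optimal dependence on the accuracy is $\epsilon^{-2-1/(p-1)}$. If two observations are needed, even $L^\infty$ coverability fails: exponentially many episodes are required. Polynomial sample complexity is restored when the transitions have a norm-bounded Hilbert space factorization, of any dimension. In this case the optimal dependence is $\epsilon^{-2}\exp(\Theta(\sqrt{\log(1/\epsilon)}))$. One standard algorithm attains all the upper bounds.

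## 1 Introduction

Reinforcement learning (RL) agents often act on observations that do not determine the state. Learning the resulting POMDP can take exponentially many episodes (Krishnamurthy et al., 2016). Much of the theory therefore concerns *revealing* POMDPs, where the law of the next $m$ observations determines the law of the hidden state in a stable way (Jin et al., 2020; Liu et al., 2022).

Revealing observations do not by themselves make exploration possible. To our knowledge, every polynomial guarantee for general revealing POMDPs also pays for a *dimension*, such as the number of hidden states or the rank of the transitions. In fully observed problems, dimension can be replaced by *coverability*: the existence of an unknown distribution that dominates the occupancy measures of all policies (Xie et al., 2023), possibly only in $L^p$ (Liu et al., 2023b). This leads to the question:

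> *Is coverage of the hidden states enough to learn a revealing POMDP of arbitrarily large rank?*

The fully observed argument does not carry over. Histories record past actions, so their coverability is exponential in the horizon. Hidden states may be well covered, but model errors at different hidden states can cancel in the data.

In Section 3, we show that $L^p$ coverability suffices when $m=1$. In Section 4, we handle every $m$ under $L^2$ pushforward coverability, which is equivalent to a norm-bounded Hilbert space factorization of the transitions. In Section 5, we show that ordinary coverability fails for $m=2$ and that the rate of Section 4 is unavoidable. The table gives the resulting sample complexity, up to logarithms and polynomial factors in the other parameters.

| | $L^p$ coverability | $L^2$ pushforward coverability |
|---|---|---|
| $m=1$ | $\epsilon^{-2-1/(p-1)}$ | $\epsilon^{-2}$ |
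| multi-step | exponential in the horizon | $\epsilon^{-2}e^{\Theta(\sqrt{\log(1/\epsilon)})}$ |

**Technical contributions:** 1) We group histories by their last $k$ observation-action pairs. Within a group, beliefs lie in the image of a product of $k$ Hilbert–Schmidt operators, which forces spectral decay although none is assumed. 2) We construct one family of POMDPs, from a random checksum and a one-time pad, that gives both multi-step lower bounds.

**Goal of this paper:** We study sample complexity and propose no new algorithm. The algorithm we analyze is not computationally efficient, and we have not optimized the polynomial factors.

## 2 Preliminaries and related work

**Notations:** We write $[n]=\{1,\dots,n\}$ and $D_{\rm H}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, so that $\|P-Q\|_1\le2D_{\rm H}(P,Q)$. The symbol $\lesssim$ hides absolute constants. The symbol $\widetilde{\mathcal O}$ also hides logarithms and constants depending on $p$.

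### 2.1 Basic concepts

**POMDPs:** We have a horizon $H$, countable state spaces $\mathcal S_h$, a countable observation space, and $A\ge2$ actions. A model $\theta$ specifies an initial law $d_1^\theta$, emissions $\mathbb O^\theta_h(o|s)$, and transitions $\mathbb T^\theta_h(s'|s,a)$. Objects without the index $\theta$ refer to the true model $\theta^\star$.

The agent sees only the trajectory $\tau=(o_1,a_1,\dots,a_{H-1},o_H)$, and policies may depend on the whole history. Let $P^\pi_\theta$ be the law of $\tau$, and let $V_\theta(\pi)$ be the mean of a known reward $R(\tau)\in[0,1]$. A policy, or a mixture of policies, is $\epsilon$-optimal if
$${\tt Gap}(\pi):=\max_{\pi'}V(\pi')-V(\pi)\le\epsilon .$$

**Beliefs:** Let $\tau_h=(o_1,a_1,\dots,o_h,a_h)$. The *belief* $b_h$ is the conditional law of $s_h$ given $\tau_{h-1}$. Its mean $d_h^\pi=\mathbb E^\pi b_h$ is the occupancy measure of $s_h$. The forward operator
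$$(F_h(o,a)x)(s')=\sum_s\mathbb T_h(s'|s,a)\mathbb O_h(o|s)x(s)$$
gives the update $b_{h+1}\propto F_h(o_h,a_h)b_h$.

### 2.2 Related works on large state spaces

**Revealing POMDPs:** Jin et al. (2020) treat the tabular single-step case. Liu et al. (2022) introduce optimistic maximum likelihood estimation (OMLE) and allow multi-step revealing. Later analyses replace the number of states by a rank $d$ (Uehara et al., 2022; Zhong et al., 2022; Liu et al., 2023a; Zhan et al., 2023). Chen et al. (2023a) obtain order $d/\epsilon^2$. These bounds are vacuous at infinite rank, although they can be better than ours at small rank.

**Coverage in online RL:** Xie et al. (2023), Liu et al. (2023b), and Amortila et al. (2024a) study fully observed problems. Amortila et al. (2024b) allow general latent dynamics with pushforward coverability. They need no model of the emissions, but they require the observation to determine the latent state.

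**Kernel MDPs:** Under full observation, guarantees for Hilbert space transitions typically use eigenvalue decay or smoothness (Yang et al., 2020; Hu and Simchi-Levi, 2026). Long and Han (2023) discuss the resulting curse of dimensionality. Golowich et al. (2024) obtain polylogarithmic dependence on the dimension under an $\ell_1$ bound.

### 2.3 Coverage conditions

**Definition 1.** Let $p\in(1,\infty]$ and $C\ge1$. A distribution $\mu$ *$(p,C)$-covers* a distribution $d$ if
$$\sum_s d(s)^p/\mu(s)^{p-1}\le C^{p-1},$$
read as $d\le C\mu$ when $p=\infty$.

- A model is *$(p,C)$-coverable* if, for each $h$, one distribution $\mu_h$ covers $d_h^\pi$ for all $\pi$.
- It is *$(p,C)$-pushforward coverable* if, for each $h\ge2$, one distribution $\mu_h$ covers $\mathbb T_{h-1}(\cdot|s,a)$ for all $(s,a)$. We then set $\mu_1=d_1$.

**Remark:** Up to normalization, the first condition is the $L^p$ coverability of Liu et al. (2023b), applied to hidden states. For $p=\infty$, the second is pushforward coverability (Amortila et al., 2024a; Mhammedi et al., 2024). By convexity, under the second condition $\mu_h$ covers every belief and every occupancy measure. An $(\infty,C)$-cover is a $(p,C)$-cover for every $p$.

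**Definition 2.** The transitions have a *Hilbert factorization of norm $B$* if
$$\mathbb T_h(s'|s,a)=\langle\phi_h(s,a),\psi_h(s')\rangle$$
in some real Hilbert space, where $\|\phi_h(s,a)\|\le1$ and $\|\sum_{s'}g(s')\psi_h(s')\|\le B$ for all finitely supported $g$ with $|g|\le1$.

Rank-$d$ transitions with the usual normalization have $B=\sqrt d$ (Agarwal et al., 2020). The next lemma relates the two definitions; see Appendix B.

**Lemma 1.**

(i) A Hilbert factorization of norm $B$ implies $(2,\pi B^2/2)$-pushforward coverability. Conversely, $(2,C)$-pushforward coverability gives a factorization of norm $\sqrt C$.

(ii) $(2,C)$-pushforward coverability implies $(\infty,AC)$-coverability.

For example, on $\{\pm1\}^n$ take $\mathbb T(s'|s,a)=2^{-n}\prod_i(1+f_i(s,a)s'_i)$ with $\|f(s,a)\|_2\le1$. This is $(2,e)$-pushforward coverable by the uniform distribution for every $n$. For $f(s,a)=s/\sqrt n$, its rank is $2^n$.

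### 2.4 Basic assumptions

**Assumption 1 (Realizability).** The learner knows a finite class $\Theta$ containing $\theta^\star$.

Fix $m\le H$. Let $\mathbb M_h^\theta$ be the linear map sending a law of $s_h$ to the law of $(o_h,a_h,\dots,o_{h+m-1})$ under uniformly random actions.

**Assumption 2 ($m$-step $\alpha$-revealing).** For every $\theta\in\Theta$ and $h\le H-m+1$, there is a linear map $Y_h^\theta$ with $Y^\theta_h\mathbb M^\theta_h=I$ and $\|Y^\theta_h\|_{\ell_1\to\ell_1}\le1/\alpha$.

This is the condition of Chen et al. (2023a), up to a normalization by $A^{m-1}$. It forces $\alpha\le1$. For a failure probability $\delta\in(0,1)$, we set
$$\kappa=\max\{1/\alpha,A^{m-1}\},\qquad\beta=\log(2|\Theta|/\delta).$$

All upper bounds concern the version of OMLE in Appendix A, which runs $T$ rounds of $H$ episodes. Its only inputs are $\Theta$, $\delta$, and $T$. Coverage is required only of the true model.

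## 3 Warm-up: Single-step revealing under $L^p$ coverability

We begin with $m=1$. The proofs are in Appendix C.

**Theorem 1.** Suppose Assumptions 1 and 2 hold with $m=1$, and the true model is $(p,C)$-coverable. With probability at least $1-\delta$, OMLE returns an $\epsilon$-optimal policy after
$$\widetilde{\mathcal O}\left(AHC\beta\Big(\frac{AH}{\alpha^3\epsilon}\Big)^{2+\frac1{p-1}}\right)$$
episodes.

**Proposition 1.** For every $p\in(1,\infty)$ and arbitrarily small $\epsilon$, there is a class of fully observed $(p,2^{p/(p-1)})$-coverable models, with $A=2$ and $H,\log|\Theta|=O_p(\log(1/\epsilon))$, on which finding an $\epsilon$-optimal policy with probability $3/4$ requires at least $\frac12(3\epsilon)^{-2-1/(p-1)}$ episodes.

**Remark:**

*i)* By Lemma 1, a Hilbert factorization of norm $B$ gives $\widetilde{\mathcal O}(A^4H^3B^2\beta/(\alpha^6\epsilon^2))$ episodes.

*ii)* Liu et al. (2023b) state a $\sqrt T$ regret bound for MDPs under $L^p$ coverability. Their constant absorbs $\sum\sqrt{\mu_h}$, which grows as $\epsilon\to0$ in Proposition 1. Theorem 1 does not involve this quantity.

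**Proof sketch:** As in Jin et al. (2020), we invert the *previous* emission to isolate the model error at each hidden state. A weighted Cauchy–Schwarz inequality retains the squared error through this inversion. The weights depend on the policy, but they are images of occupancy measures under one positive operator, so they inherit coverability. We then truncate and apply a per-state potential of the kind used by Xie et al. (2023).

## 4 Multi-step revealing under pushforward coverability

For $m\ge2$, the previous observation no longer separates the hidden states. Our main result, proved in Appendix D, still removes the rank.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and the true model is $(2,C)$-pushforward coverable. With probability at least $1-\delta$, the output $\hat\pi$ of OMLE satisfies, for every integer $k\ge1$,
$${\tt Gap}(\hat\pi)\lesssim\frac{\kappa AHC}{\alpha}\sqrt{\frac{k\,A^{k+3}\,T^{2/(k+1)}\,\beta}{T}} .$$
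Consequently, for $\epsilon\in(0,1)$, an $\epsilon$-optimal policy is found after
$$H N\exp\Big(O\big(\sqrt{\log A\cdot\log N}\big)\Big)\ \text{ episodes},\qquad N=\beta\Big(\frac{\kappa A^3HC}{\alpha\epsilon}\Big)^2 .$$

**Remark:**

*i)* Since $A\le N$, the bound is polynomial in $A^m$, $H$, $1/\alpha$, $C$, $\beta$, and $1/\epsilon$. It does not involve the rank or the numbers of states and observations.

*ii)* By Lemma 1, the theorem applies with $C=\pi B^2/2$ to every Hilbert factorization of norm $B$. The features need not be known.

**Proof sketch:** The error of a candidate model is a seminorm of the belief. Beliefs lie in a ball of $L^2(\mu_h)$, which is too large for an elliptical potential argument. We therefore run a separate potential for each value of the last $k$ observation-action pairs.

By Lemma 1, these contexts have coverability at most $A^{k+1}C$. Given the context, the unnormalized belief has passed through $k$ fixed Hilbert–Schmidt operators. Averaged over contexts, its effective dimension is then of order $T^{2/(k+1)}$. Balancing this against $A^k$ gives the rate.

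## 5 Limits of coverage conditions

The next theorem shows that neither the pushforward condition nor the subpolynomial factor can be dropped from Theorem 2. Its proof is in Appendix E.

**Theorem 3.** Let $u\ge1$ and $n\ge2$ be integers. Put $q=2^u$, $A=q+1$, and $H=n+2$. There are two classes of $q^n$ models, each two-step $\frac1{AH}$-revealing, with the following lower bounds for finding an $\epsilon$-optimal policy with probability $3/4$.

(a) The first class is $(\infty,4)$-coverable. For $\epsilon=1/24$, it requires at least $2(A-1)^{H-2}$ episodes.

(b) The second class is $(\infty,4)$-pushforward coverable. For $\epsilon=\frac1{12}2^{-n}q^{-n(n-1)/2}$, it requires at least
$$\frac1{288\,\epsilon^2}\exp\sqrt{\tfrac12\log(A-1)\log(1/\epsilon)}$$
episodes.

**Remark:**

*i)* At bounded rank, both $m=1$ and $m=2$ are learnable from polynomially many episodes. Under coverability, Theorem 1 and part (a) separate them exponentially.

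*ii)* In part (b) with $A$ fixed, $H$, $1/\alpha$, and $\log|\Theta|$ are all $O(\sqrt{\log(1/\epsilon)})$. Hence no bound of the form
$$\mathrm{poly}\big(A,H,C,1/\alpha,\log|\Theta|,\log(1/\epsilon)\big)/\epsilon^2$$
is possible. Theorem 2 has the right dependence on $\epsilon$, up to the constant in the exponential.

**Proof sketch:** The hidden state carries a random linear checksum of the actions. The last observation compares it with the checksum of a secret action sequence, so it is a fair coin unless the whole sequence is correct. Each state also carries a fresh pad bit. An observation shows either the checksum data or the pad, and one missed pad makes the episode uninformative. A special action reveals the pad but ends the episode. In part (b), random resampling of the state enforces pushforward coverability.

## 6 Conclusion

Coverage of the hidden states can replace rank in revealing POMDPs, and the appropriate condition depends on the length of the revealing window. Ordinary $L^p$ coverability suffices for one step and fails for two. Norm-bounded Hilbert space transitions suffice for every window length. We leave open pushforward coverability with $1<p<2$ for multi-step windows, regret bounds, and the optimal dependence on $A$, $H$, $C$, and $\alpha$.

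## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Agarwal, Kakade, Krishnamurthy, Sun (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS.
- Amortila, Foster, Krishnamurthy (2024a). Scalable online exploration via coverability. arXiv:2403.06571.
- Amortila, Foster, Jiang, Krishnamurthy, Mhammedi (2024b). Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. arXiv:2410.17904.
- Chen, Bai, Mei (2023a). Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. ICLR.
- Chen, Wang, Xiong, Mei, Bai (2023b). Lower bounds for learning in revealing POMDPs. ICML.
- Golowich, Moitra, Rohatgi (2024). Exploring and learning in sparse linear MDPs without computationally intractable oracles. arXiv:2309.09457.
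- Horn (1950). On the singular values of a product of completely continuous operators. PNAS.
- Hsu, Kakade, Zhang (2012). A spectral algorithm for learning hidden Markov models. JCSS.
- Hu, Simchi-Levi (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
- Jin, Kakade, Krishnamurthy, Liu (2020). Sample-efficient reinforcement learning of undercomplete POMDPs. NeurIPS.
- Krishnamurthy, Agarwal, Langford (2016). PAC reinforcement learning with rich observations. NeurIPS.
- Kushilevitz, Nisan (1997). *Communication Complexity*. Cambridge University Press.
- Q. Liu, Chung, Szepesvári, Jin (2022). When is partially observable reinforcement learning not scary? COLT.
- Q. Liu, Netrapalli, Szepesvári, Jin (2023a). Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. STOC.
- F. Liu, Viano, Cevher (2023b). What can online reinforcement learning with function approximation benefit from general coverage conditions? ICML.
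- Long, Han (2023). Reinforcement learning with function approximation: From linear to nonlinear. arXiv:2302.09703.
- Mhammedi, Foster, Rakhlin (2024). The power of resets in online reinforcement learning. arXiv:2404.15417.
- Pisier (2012). Grothendieck's theorem, past and present. Bulletin of the AMS.
- Uehara, Sekhari, Lee, Kallus, Sun (2022). Provably efficient reinforcement learning in partially observable dynamical systems. NeurIPS.
- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. ICLR.
- Yang, Jin, Wang, Wang, Jordan (2020). Provably efficient reinforcement learning with kernel and neural function approximations. NeurIPS.
- Zhan, Uehara, Sun, Lee (2023). PAC reinforcement learning for predictive state representations. ICLR.
- Zhong et al. (2022). GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv preprint.

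# Appendix

## A Flowchart of OMLE and error decomposition

For a policy $\pi$, let $\pi^{[j]}$ follow $\pi$ before step $j$ and act uniformly from step $j$ onward.

**Algorithm 1 (OMLE; Liu et al., 2022).** For $t=1,\dots,T$:

1. Let $\mathcal L_t(\theta)$ be the log-likelihood of all episodes from earlier rounds. Set $\Theta_t=\{\theta:\mathcal L_t(\theta)\ge\max_{\theta'}\mathcal L_t(\theta')-\beta\}$.
2. Choose $(\theta_t,\pi_t)$ maximizing $V_\theta(\pi)$ over $\theta\in\Theta_t$ and all policies.
3. For each $j\in[H]$, run $\pi_t^{[j]}$ for one episode.

Output the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_T$.

Let $\bar{\mathbb M}_h^\theta$ be the analogue of $\mathbb M_h^\theta$ for $m+1$ observations. For $h\le H-m$, define
$$G_h^\theta=\bar{\mathbb M}^\theta_hY_h^\theta\mathbb M_h-\bar{\mathbb M}_h,\qquad e_h^\theta(x)=\tfrac\alpha2\|G_h^\theta x\|_1 .$$
Then $e_h^\theta$ is a seminorm on $\ell_1(\mathcal S_h)$, and $e_h^\theta(x)\le\|x\|_1$.

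The next lemma is a version of the usual observable operator argument (Hsu et al., 2012; Jin et al., 2020; Chen et al., 2023a).

**Lemma 2.** Let $\theta\in\Theta$.

(i) For every policy $\pi$,
$$\|P_\theta^\pi-P^\pi\|_1\le\kappa\|\mathbb M_1^\theta d_1^\theta-\mathbb M_1d_1\|_1+\frac{2\kappa A}{\alpha}\sum_{h=1}^{H-m}\mathbb E^\pi e_h^\theta(b_h).$$

(ii) If $\pi$ acts uniformly from step $h$ onward, then $\mathbb E^\pi[e_h^\theta(b_h)^2]\le16D_{\rm H}^2(P^\pi_\theta,P^\pi)$.

*Proof.* (i) Let $(J_h^\theta x)(o_h,a_h,\dots,o_H)$ be the probability of these observations when $s_h\sim x$ and these actions are forced. Extend $J_h^\theta$ linearly. Put
$$Z_h=J_h^\theta Y_h^\theta\quad(h\le H-m),\qquad Z_{H-m+1}=A^{m-1}I.$$
In both cases $Z_h\mathbb M_h^\theta=J_h^\theta$.

Write $\pi(\cdot)$ for a product of action probabilities. Summing over continuations $\tau'$ of a fixed history gives
$$\sum_{\tau'}\pi(\tau'|\tau_{h-1})\,|(Z_hv)(\tau')|\le\kappa\|v\|_1. \tag{1}$$
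Indeed, the left side is at most $\|Y_h^\theta v\|_1$ for $h\le H-m$, and at most $A^{m-1}\|v\|_1$ for $h=H-m+1$.

Let $x_h=F_{h-1}(o_{h-1},a_{h-1})\cdots F_1(o_1,a_1)d_1$. Define functions of the trajectory by
$$Q_0=Z_1\mathbb M_1^\theta d_1^\theta,\qquad Q_h=Z_h\mathbb M_hx_h\quad(h\ge1).$$
Then $P_\theta^\pi=\pi Q_0$ and $P^\pi=\pi Q_{H-m+1}$.

In any model, the slice $(\bar{\mathbb M}_hx)(o,a,\cdot)$ equals $A^{-1}\mathbb M_{h+1}F_h(o,a)x$. Hence, for $1\le h\le H-m$,
$$Q_h-Q_{h+1}=A\,Z_{h+1}\big[(G_h^\theta x_h)(o_h,a_h,\cdot)\big].$$
Apply (1) and bound the probability of $a_h$ by one. This yields
$$\sum_\tau\pi(\tau)|Q_h-Q_{h+1}|\le\kappa A\sum_{\tau_{h-1}}\pi(\tau_{h-1})\|G_h^\theta x_h\|_1=\kappa A\,\mathbb E^\pi\|G_h^\theta b_h\|_1 .$$
The difference $Q_0-Q_1$ is bounded directly by (1). Summing proves (i).

(ii) Let $b^\theta_h$ be the belief of model $\theta$ at $\tau_{h-1}$, chosen arbitrarily if that history is impossible under $\theta$. Since $Y_h^\theta\mathbb M_h^\theta=I$,
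$$G_h^\theta b_h=\bar{\mathbb M}_h^\theta Y_h^\theta(\mathbb M_hb_h-\mathbb M_h^\theta b_h^\theta)+(\bar{\mathbb M}_h^\theta b_h^\theta-\bar{\mathbb M}_hb_h).$$
Both differences compare conditional laws of future windows. Therefore
$$e_h^\theta(b_h)\le\|P_\theta^\pi(\cdot|\tau_{h-1})-P^\pi(\cdot|\tau_{h-1})\|_1.$$
Let $\tilde P$ draw $\tau_{h-1}$ from $P^\pi$ and continue under $\theta$ from $b_h^\theta$. Then $\mathbb E^\pi[e_h^\theta(b_h)^2]\le4D_{\rm H}^2(P^\pi,\tilde P)$.

Data processing gives $D_{\rm H}(P_\theta^\pi,\tilde P)\le D_{\rm H}(P^\pi_\theta,P^\pi)$. The triangle inequality then gives $D_{\rm H}(P^\pi,\tilde P)\le2D_{\rm H}(P_\theta^\pi,P^\pi)$. ∎

For the upper bounds, we work on the event of Lemma 3 in Appendix F. When $h$ is fixed, write $e_t=e_h^{\theta_t}$. Set
$$\bar\beta=50\beta,\qquad X_h=\sum_{t=1}^T\mathbb E^{\pi_t}e_t(b_h).$$
Apply Lemmas 2(ii) and 3 to the rounds $i<t$, and use $e_t(b_h)\le1$ for $i=t$. We obtain
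$$\sum_{i\le t}\mathbb E^{\pi_i^{[j]}}[e_t(b_h)^2]\le48\beta+1\le\bar\beta\qquad\text{for all }j\le h. \tag{2}$$

Every $\pi_i^{[1]}$ is the uniform policy. Lemma 3 therefore gives
$$\|\mathbb M_1^{\theta_t}d_1^{\theta_t}-\mathbb M_1d_1\|_1\le2\sqrt{3\beta/(t-1)}\qquad(t\ge2).$$
These norms sum over $t\in[T]$ to at most $10\sqrt{\beta T}$.

Since $\theta^\star\in\Theta_t$, we have ${\tt Gap}(\pi_t)\le V_{\theta_t}(\pi_t)-V(\pi_t)\le\frac12\|P_{\theta_t}^{\pi_t}-P^{\pi_t}\|_1$. Lemma 2(i) now gives
$$T\cdot{\tt Gap}(\hat\pi)\le5\kappa\sqrt{\beta T}+\frac{\kappa A}\alpha\sum_{h=1}^{H-m}X_h. \tag{3}$$

Finally, the law of $\tau_{h-1}$ under any policy is at most $A^{h-1}$ times its law under the uniform policy. By (2) with $j=1$, we get $\mathbb E^{\pi_t}[e_t(b_h)^2]\le A^{h-1}\bar\beta/t$. Thus
$$X_h\le2\sqrt{A^{h-1}\bar\beta T}. \tag{4}$$

## B Proof of Lemma 1

(i) Enumerate $\mathcal S_{h+1}$, apply Lemma 6 to its first $n$ states, and pass to a pointwise convergent subsequence of the resulting measures. Enlarge the limit to a probability distribution $\mu_{h+1}$. For every finitely supported $g$,
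$$\sum_{s'}g(s')\mathbb T_h(s'|s,a)\le\Big\|\sum_{s'}g(s')\psi_h(s')\Big\|\le\sqrt{\pi/2}\,B\,\|g\|_{L^2(\mu_{h+1})}.$$
Duality gives $\sum_{s'}\mathbb T_h(s'|s,a)^2/\mu_{h+1}(s')\le\pi B^2/2$.

For the converse, work in $\ell_2(\mathcal S_{h+1})$ and take
$$\phi_h(s,a)=\mathbb T_h(\cdot|s,a)/\sqrt{C\mu_{h+1}},\qquad\psi_h(s')=\sqrt{C\mu_{h+1}(s')}\,\mathbf 1_{s'}.$$

(ii) Since $\mu_h$ covers $d_h^\pi$, Cauchy–Schwarz gives
$$d_{h+1}^\pi(s')\le\sum_a\sum_sd_h^\pi(s)\mathbb T_h(s'|s,a)\le\sqrt C\sum_a\Big(\sum_s\mu_h(s)\mathbb T_h(s'|s,a)^2\Big)^{1/2}.$$
The right side does not depend on $\pi$. By Cauchy–Schwarz against $\mu_{h+1}$, its sum over $s'$ is at most
$$\sqrt C\sum_a\Big(\sum_{s,s'}\mu_h(s)\frac{\mathbb T_h(s'|s,a)^2}{\mu_{h+1}(s')}\Big)^{1/2}\le AC.$$
Thus $\|\sup_\pi d_{h+1}^\pi\|_1\le AC$, and normalizing this pointwise supremum gives the cover. The first layer is covered by $d_1$. ∎

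## C Proofs for Section 3

### C.1 Proof of Theorem 1

Fix $2\le h\le H-1$. Write $Y=Y_{h-1}$, $\mathbb O=\mathbb O_{h-1}$, $\mathbb T=\mathbb T_{h-1}$, $\mu=\mu_{h-1}$, and $d^{(t)}=d_{h-1}^{\pi_t}$. Define
$$g_t(s)=\max_ae_t(\mathbb T(\cdot|s,a))\in[0,1].$$
Since $b_h=\mathbb E[\mathbb T(\cdot|s_{h-1},a_{h-1})\mid\tau_{h-1}]$, Jensen's inequality gives
$$X_h\le\sum_t\sum_sd^{(t)}(s)g_t(s).$$

**Isolating a hidden state.** Under $\pi_i^{[h-1]}$, the action $a_{h-1}$ is uniform and independent of $(s_{h-1},o_{h-1})$. Because $Y\mathbb O=I$,
$$d^{(i)}(s)\,\mathbb T(\cdot|s,a)=\mathbb E^{\pi_i^{[h-1]}}\big[Y(s,o_{h-1})\,b_h\mid a_{h-1}=a\big].$$

Let $U=|Y|\mathbb O$, with absolute values taken entrywise. This is a positive operator with $\ell_1$ norm at most $1/\alpha$. Put $\lambda_i=Ud^{(i)}$, so that $\lambda_i(s)=\mathbb E|Y(s,o_{h-1})|\ge d^{(i)}(s)$.

Applying $e_t$ to the identity above, followed by Cauchy–Schwarz, gives
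$$d^{(i)}(s)^2e_t(\mathbb T(\cdot|s,a))^2\le\lambda_i(s)\,\mathbb E^{\pi_i^{[h-1]}}\big[|Y(s,o_{h-1})|\,e_t(b_h)^2\mid a_{h-1}=a\big].$$
Set $w_i=(d^{(i)})^2/\lambda_i$, with $0/0=0$. Divide by $\lambda_i(s)$, sum over $s$, $a$, and $i$, and use (2):
$$\sum_{i\le t}\sum_sw_i(s)g_t(s)^2\le A\bar\beta/\alpha. \tag{5}$$

**Truncation.** Fix $L\ge C$. The part $r_t=d^{(t)}\mathbf 1\{d^{(t)}>L\mu\}$ has mass at most $\eta=(C/L)^{p-1}$. For $p=\infty$, take $L=C$ and $\eta=0$.

Let $\nu=U\mu$, so that $\|\nu\|_1\le1/\alpha$ and $\lambda_t\le L\nu+Ur_t$. Let $E_t=\{s:\lambda_t(s)\le2L\nu(s)\}$. Outside $E_t$, we have $d^{(t)}\le\lambda_t\le2Ur_t$. These states contribute at most $2T\eta/\alpha$ to $X_h$.

**Potential.** Set $\tilde w_t=w_t\mathbf 1_{E_t}\le2L\nu$ and $W_t=\nu+\sum_{i\le t}\tilde w_i$. On $E_t$, we have $d^{(t)}=\sqrt{\lambda_tw_t}\le\sqrt{2L\nu\tilde w_t}$. In particular, only states with $\nu(s)>0$ contribute. By Cauchy–Schwarz,
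$$\sum_t\sum_{s\in E_t}d^{(t)}g_t\le\Big(2L\sum_s\nu\sum_t\frac{\tilde w_t}{W_t}\Big)^{1/2}\Big(\sum_t\sum_sW_tg_t^2\Big)^{1/2}.$$
Pointwise, $\sum_t\tilde w_t/W_t\le\log(W_T/\nu)\le\log(1+2LT)$. By (5), $\sum_sW_tg_t^2\le2A\bar\beta/\alpha$. Therefore
$$X_h\le\frac2\alpha\Big(\sqrt{A\bar\beta LT\log(1+2LT)}+T\eta\Big).$$
By (4), this bound also holds for $h=1$.

Since $\kappa=1/\alpha$, (3) becomes
$${\tt Gap}(\hat\pi)\le\frac5\alpha\sqrt{\frac\beta T}+\frac{2AH}{\alpha^3}\left(\sqrt{\frac{A\bar\beta L\log(1+2LT)}T}+\eta\right).$$
Choosing $L=C(4AH/(\alpha^3\epsilon))^{1/(p-1)}$ makes the term containing $\eta$ at most $\epsilon/2$. The other terms sum to at most $\epsilon/2$ for some $T=\widetilde{\mathcal O}(A\beta L(AH/(\alpha^3\epsilon))^2)$. The number of episodes is $HT$. ∎

### C.2 Proof of Proposition 1

Let $n\ge2$, $H=n+2$, $\Delta=2^{-n(p-1)/p}$, and $\epsilon=\Delta/3$. With probability $\Delta$, the episode starts at the root of a deterministic binary tree of depth $n$. Otherwise it starts in an absorbing sink. In model $\theta$, leaf $\theta$ leads to a state with reward one, and all other leaves lead to the sink.

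Let $\mu_h$ put mass $1/2$ on the sink and spread the rest evenly over the at most $2^n$ other states of layer $h$. Then
$$\sum_s\frac{d_h^\pi(s)^p}{\mu_h(s)^{p-1}}\le2^{p-1}+\Delta^p2^{(n+1)(p-1)}=2^p,$$
which is the claimed coverability.

An $\epsilon$-optimal policy must reach leaf $\theta$ from the root with probability greater than $1/2$. A policy can do this for at most one $\theta$.

Couple model $\theta$ with the model that has no rewarding leaf, until leaf $\theta$ is first visited. In the latter model, $N$ episodes produce $N\Delta$ leaf visits in expectation. The success probability, averaged over $\theta$, is therefore at most $2^{-n}(1+N\Delta)$. Reaching $3/4$ requires
$$N\ge2^{n-1}/\Delta=\tfrac12\Delta^{-2-1/(p-1)}.\qquad∎$$

## D Proof for Section 4

Fix $k\ge1$. For $h\le k$, (4) gives $X_h\le2\sqrt{A^k\bar\beta T}$. Now fix $k<h\le H-m$. States with $\mu_\ell(s)=0$ are unreachable, and we delete them.

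**Step 1: The contexts are coverable.** Call $x=(o_\ell,a_\ell)_{\ell=h-k}^{h-1}$ the *context*. Write $b=b_{h-k}$ and
$$F_x=F_{h-1}(o_{h-1},a_{h-1})\cdots F_{h-k}(o_{h-k},a_{h-k}).$$
Given $\tau_{h-k-1}$, context $x$ has probability at most $\|F_xb\|_1$ under any policy. If it occurs, then $b_h=F_xb/\|F_xb\|_1$.

Let $\bar d=\sup_\pi d_{h-k}^\pi$ pointwise, and put $\sigma(x)=\|F_x\bar d\|_1$. By positivity of $F_x$ and Lemma 1(ii),
$$P^\pi(x)\le\sigma(x)\ \text{ for all }\pi,\qquad\sum_x\sigma(x)=A^k\|\bar d\|_1\le D:=A^{k+1}C. \tag{6}$$

Also define
$$\nu_\ell=\mathbb O_\ell\mu_\ell,\qquad\omega(x)=\prod_{\ell=h-k}^{h-1}\nu_\ell(o_\ell),$$
so that $\sum_x\omega(x)=A^k$. Contexts with $\sigma(x)\omega(x)=0$ never occur, and we discard them.

Call a history *good* if $\|F_xb\|_1\ge\omega(x)/(A^kT)$. Under any policy, the probability of a bad history is at most $\sum_x\omega(x)/(A^kT)\le1/T$. Bad histories therefore contribute at most $1$ to $X_h$.

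**Step 2: Factorizing the belief update.** Let
$$\mu_\ell^o(s)=\mu_\ell(s)\mathbb O_\ell(o|s)/\nu_\ell(o),$$
so that $\sum_o\nu_\ell(o)\mu_\ell^o=\mu_\ell$. For a fixed context, put $\mathcal H_\ell=L^2(\mu_\ell^{o_\ell})$ for $h-k\le\ell<h$, and put $\mathcal H_h=L^2(\mu_h)$. Define $K_\ell:\mathcal H_\ell\to\mathcal H_{\ell+1}$ by
$$(K_\ell f)(s')=\sum_s\mu_\ell^{o_\ell}(s)f(s)\frac{\mathbb T_\ell(s'|s,a_\ell)}{\mu_{\ell+1}(s')}.$$
Then $\mu_{\ell+1}K_\ell f=F_\ell(o_\ell,a_\ell)(\mu_\ell f)/\nu_\ell(o_\ell)$. With $\mathcal K_x=K_{h-1}\cdots K_{h-k}$, iteration gives
$$\frac{b_h}{\mu_h}=\frac{\omega(x)}{\|F_xb\|_1}\,\mathcal K_x\frac b{\mu_{h-k}}. \tag{7}$$

For $\ell<h-1$, the squared Hilbert–Schmidt norm is
$$\|K_\ell\|_{\rm HS}^2=\sum_{s,s'}\mu_\ell^{o_\ell}(s)\,\mu_{\ell+1}^{o_{\ell+1}}(s')\,\frac{\mathbb T_\ell(s'|s,a_\ell)^2}{\mu_{\ell+1}(s')^2}.$$
By pushforward coverability, its average over $o_{\ell+1}\sim\nu_{\ell+1}$ is at most $C$ for every $(o_\ell,a_\ell)$. The same calculation gives $\|K_{h-1}\|_{\rm HS}^2\le C$.

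On $\mathcal H_{h-k}$, define
$$\Phi_x=\sum_{t=1}^T\mathbb E^{\pi_t}\Big[\frac b{\mu_{h-k}}\otimes\frac b{\mu_{h-k}}\Big].$$
The expectation is over $\tau_{h-k-1}$ and is not conditioned on $x$. Thus $\Phi_x$ depends on $x$ only through $o_{h-k}$. Since $\mu_{h-k}$ covers $b$, the average of $\operatorname{tr}\Phi_x$ over $o_{h-k}\sim\nu_{h-k}$ is at most $CT$.

Set $\zeta(x)=\operatorname{tr}\Phi_x\prod_\ell\|K_\ell\|_{\rm HS}^2$. Average over $o_{h-1},o_{h-2},\dots,o_{h-k}$ in this order, and sum over the actions. This gives
$$\sum_x\omega(x)\zeta(x)\le A^kTC^{k+1}. \tag{8}$$

**Step 3: Spectral decay.** Let $\mathsf P_{t,x}$ be the law of $g=b_h/\mu_h\in\mathcal H_h$ under $\pi_t$, restricted to good histories with context $x$. It has mass at most $\sigma(x)$ and is supported on $\|g\|^2\le C$. Let
$$\Sigma_x=\sum_t\int g\otimes g\,{\rm d}\mathsf P_{t,x}.$$

In (7), the squared scalar factor is $\omega(x)^2/\|F_xb\|_1^2$. The conditional probability of $x$ is at most $\|F_xb\|_1$. On good histories, their product is at most $A^kT\omega(x)$. Hence
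$$\Sigma_x\preceq A^kT\,\omega(x)\,\mathcal K_x\Phi_x\mathcal K_x^*.$$

Put $r=1/(k+1)$. The operator $\mathcal K_x\Phi_x^{1/2}$ is a product of $k+1$ Hilbert–Schmidt operators. Monotonicity of eigenvalues and Lemma 5 give
$$\operatorname{tr}\Sigma_x^{\,r}\le\big(A^kT\omega(x)\zeta(x)\big)^r.$$
Using $\log(1+z)\le z^r/r$, then Hölder's inequality with (6) and (8), we obtain
$$\begin{aligned}\Gamma&:=\sum_x\sigma(x)\operatorname{tr}\log\Big(I+\frac{D\,\Sigma_x}{\sigma(x)}\Big)\\&\le(k+1)(DA^kT)^r\sum_x\sigma(x)^{1-r}\big(\omega(x)\zeta(x)\big)^r\\&\le(k+1)\,DC\,(A^kT)^{2r}\\&\le(k+1)A^{k+3}C^2T^{2/(k+1)}.\end{aligned}\tag{9}$$

**Step 4: One potential per context.** The map $g\mapsto e_t(\mu_hg)$ is a seminorm on $\mathcal H_h$. It is bounded by $\|g\|_{L^1(\mu_h)}\le\|g\|_{\mathcal H_h}$. Set
$$S_t(x)=\sum_{i\le t}\int e_t(\mu_hg)^2\,{\rm d}\mathsf P_{i,x}.$$
The belief $b_h$ has the same law under $\pi_i$ and $\pi_i^{[h]}$. Thus (2) gives $\sum_xS_t(x)\le\bar\beta$.

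Apply Lemma 4 in each context with $\lambda=\sigma(x)/D$, and then apply Cauchy–Schwarz over contexts:
$$X_h\le1+\sqrt{\Gamma\sum_t\sum_x\Big(\frac{\sigma(x)}D+S_t(x)\Big)}\le1+\sqrt{(1+\bar\beta)T\,\Gamma}.$$
Together with (3) and (9), this proves the first claim of Theorem 2.

**Step 5: Choosing $k$.** For $T\ge2$, take $k=\lceil\sqrt{2\log T/\log A}\rceil$. Then
$$A^kT^{2/(k+1)}\le A\exp\big(2\sqrt{2\log A\log T}\big),$$
and so
$${\tt Gap}(\hat\pi)\lesssim\epsilon\sqrt{kN/T}\,\exp\sqrt{2\log A\log T}.$$
Since $A\le N$, the choice $T=\lceil N\exp(c\sqrt{\log A\log N})\rceil$ gives ${\tt Gap}(\hat\pi)\le\epsilon$ for a sufficiently large absolute constant $c$. ∎

## E Proof for Section 5

The checksum below is the random inner product test for equality (Kushilevitz and Nisan, 1997). Actions that reveal the state at the cost of the reward also appear in the lower bounds of Chen et al. (2023b).

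### E.1 Construction

The actions are $\{0,1\}^u\cup\{{\tt peek}\}$. The models are indexed by $\theta\in\{0,1\}^{un}$. Inner products are taken modulo two. Fix $\rho_1,\dots,\rho_n\in(0,1]$, and let $\Delta=\prod_h\rho_h$.

**States.** Layer $h\le n+1$ has two absorbing states $\bot_0,\bot_1$ and the *live* states
$$(r,c,z)\in\{0,1\}^{u(h-1)}\times\{0,1\}\times\{0,1\}.$$
We call $c$ the checksum and $z$ the pad. Layer $n+2$ contains $\bot_0,\bot_1$ and two outcome states $y\in\{0,1\}$. Initially $r$ is empty, $c=0$, and $z$ is uniform.

**Observations.** A live state shows $(r,c)$ with probability $1/H$, and shows $z$ otherwise. The observation indicates which of these occurred. Every other state shows its name.

**Transitions.** From a live state, ${\tt peek}$ leads to $\bot_z$. At layer $h\le n$, an action $a\in\{0,1\}^u$ acts as follows.

- With probability $\rho_h$, the transition is *faithful*. The next state is $((r,r'),\,c\oplus z\oplus\langle r',a\rangle,\,z')$, where $r'\in\{0,1\}^u$ and $z'$ are fresh and uniform.
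- Otherwise, the next state is a uniformly random live state.

At layer $n+1$, every action other than ${\tt peek}$ leads from a live state to the outcome
$$y=c\oplus z\oplus\langle r,\theta\rangle.$$
This is the only dependence on $\theta$.

**Reward.** Let $E$ be the event that the agent never peeks and sees all pads $z_1,\dots,z_{n+1}$. Let $Z=\bigoplus_hz_h$. The reward is $\mathbf 1\{E,\ y=Z\}$, which is a function of the observed trajectory.

### E.2 Revealing and coverage

For $h\le n+1$, define $Y_h$ on basis vectors as follows.

- The window $((r,c),{\tt peek},\bot_z)$ maps to $AH\,\mathbf 1_{(r,c,z)}$.
- A window starting with $\bot_z$ maps to $\mathbf 1_{\bot_z}$.
- Every other window maps to zero.

Then $Y_h\mathbb M_h^\theta=I$ and $\|Y_h\|=AH$. Thus every model is two-step $\frac1{AH}$-revealing.

**Class (a).** Take $\rho_1=1/2$ and $\rho_h=1$ for $h\ge2$, so that $\Delta=1/2$. The sequence of pairs $(r,z)$ can be generated in advance, without reference to the actions. At each layer this pair is uniform. Hence every live state of layer $h$ has probability at most $q^{-(h-1)}/2$ under every policy.

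These bounds sum to $2$, and the absorbing states add at most $2$. The last layer has four states. The class is therefore $(\infty,4)$-coverable.

**Class (b).** Take $\rho_h=q^{-(h-1)}/2$, so that $\Delta=2^{-n}q^{-n(n-1)/2}$. For $h\le n$, layer $h+1$ has $4q^h$ live states. From any state and action, each has transition probability at most
$$\frac{\rho_h}{2q}+\frac1{4q^h}=\frac1{2q^h}.$$
These bounds again sum to $2$, and the remaining states are handled as before. The class is therefore $(\infty,4)$-pushforward coverable.

In both classes, $\Delta\le1/2$ and $\epsilon=\Delta/12$.

### E.3 The law of the outcome

Write $\mathbf a=(a_1,\dots,a_n)$. We claim that, on every history without a peek,
$$\begin{cases}\Pr_\theta(y=Z\mid\tau_{n+1})=\frac12+\frac\Delta2\mathbf 1\{\mathbf a=\theta\}&\text{on }E,\\ y\text{ is conditionally uniform}&\text{off }E.\end{cases}\tag{10}$$

Suppose first that some pad is missed, and let $j$ be the last layer where this happens. Condition on which transitions are faithful and on the type of each observation.

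- If all transitions from layer $j$ onward are faithful, flip $z_j$.
- Otherwise, flip the checksum drawn at the last unfaithful transition. It belongs to a layer after $j$.

In either case, we flip an independent uniform bit. All observations after layer $j$ are pads, so the observations and actions in $\tau_{n+1}$ are unchanged, while $y$ flips. Hence $y$ is conditionally uniform.

On $E$, the history depends only on the pads and the agent's randomness. It is independent of the faithfulness indicators, the blocks $r'$, and the resampled values of $(r,c)$. If some transition is unfaithful, the last resampled checksum makes $y$ uniform.

With probability $\Delta$, all transitions are faithful. In that case
$$y\oplus Z=\langle r,\mathbf a\oplus\theta\rangle$$
with $r$ uniform. This is zero if $\mathbf a=\theta$ and uniform otherwise, which proves (10).

### E.4 Counting episodes

Let $p_0=(1-1/H)^{H-1}\ge1/e$, and define
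$$g_\theta(\pi)=P^\pi(E,\ \mathbf a=\theta)/p_0.$$
This quantity does not depend on which model is true, and $\sum_\theta g_\theta(\pi)\le1$.

By (10), the optimal value is $p_0(1+\Delta)/2$. In model $\theta$, every policy satisfies
$${\tt Gap}(\pi)\ge\tfrac12p_0\Delta\big(1-g_\theta(\pi)\big).$$
Since $\epsilon<p_0\Delta/4$, an $\epsilon$-optimal policy has $g_\theta(\pi)>1/2$. This can hold for at most one $\theta$.

Consider an algorithm using $N$ episodes. Let $\mathbf P_\theta$ be the law of its transcript in model $\theta$. Let $\mathbf P_\varnothing$ be the law when $y$ is replaced by a fair coin. Let $N_\theta$ be the expected number of episodes under $\mathbf P_\varnothing$ in which $E$ occurs and $\mathbf a=\theta$. Then $\sum_\theta N_\theta\le N$.

By (10) and the chain rule,
$${\rm KL}(\mathbf P_\varnothing\|\mathbf P_\theta)=-\tfrac12N_\theta\log(1-\Delta^2)\le N_\theta\Delta^2.$$
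Pinsker's and Jensen's inequalities bound the success probability, averaged over $\theta$, by
$$q^{-n}+\sqrt{N\Delta^2/(2q^n)}.$$
Since $q^n\ge4$, success probability $3/4$ requires $N\ge q^n/(2\Delta^2)$.

For class (a), this is $2q^n=2(A-1)^{H-2}$. For class (b), it is $q^n/(288\epsilon^2)$. In that class,
$$\log(1/\epsilon)\le\log12+\tfrac{n(n+1)}2\log q\le2n^2\log q,$$
so $q^n\ge\exp\sqrt{\frac12\log q\,\log(1/\epsilon)}$. This proves Theorem 3. ∎

## F Auxiliary lemmas

**Lemma 3 (Standard likelihood bound).** With probability at least $1-\delta$, for all $t$ we have $\theta^\star\in\Theta_t$ and
$$\sum_{i<t}\sum_{j=1}^HD_{\rm H}^2\Big(P_\theta^{\pi_i^{[j]}},P^{\pi_i^{[j]}}\Big)\le3\beta\qquad\text{for all }\theta\in\Theta_t.$$

*Proof.* Let $\mathcal D_t(\theta)$ be the displayed sum, and let $\ell_t(\theta)=\mathcal L_t(\theta)-\mathcal L_t(\theta^\star)$. Both $e^{\ell_t}$ and $e^{(\ell_t+\mathcal D_t)/2}$ are nonnegative supermartingales starting at one. For the second, use $\mathbb E_P\sqrt{Q/P}=1-\frac12D_{\rm H}^2(P,Q)$.

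Ville's inequality and a union bound give $\ell_t\le\beta$ and $\ell_t+\mathcal D_t\le2\beta$ for all $t$ and $\theta$. The first inequality shows that $\theta^\star\in\Theta_t$. For $\theta\in\Theta_t$, we have $\ell_t(\theta)\ge-\beta$, so the second gives $\mathcal D_t(\theta)\le3\beta$. ∎

The next lemma adapts the elliptical potential argument (Abbasi-Yadkori et al., 2011) to seminorms.

**Lemma 4.** Let $\mathsf P_1,\dots,\mathsf P_T$ be measures of mass at most $\sigma$ on a bounded subset of a separable Hilbert space. Let $e_t$ be seminorms with $e_t(g)\le\|g\|$. Put
$$\Sigma_t=\int g\otimes g\,{\rm d}\mathsf P_t,\qquad S_t=\sum_{i\le t}\int e_t^2\,{\rm d}\mathsf P_i.$$
For every $\lambda>0$,
$$\sum_t\int e_t\,{\rm d}\mathsf P_t\le\Big[\sigma\operatorname{tr}\log\Big(I+\frac1\lambda\sum_t\Sigma_t\Big)\Big]^{1/2}\Big[\sum_t(\lambda+S_t)\Big]^{1/2}.$$

*Proof.* Let $\Lambda_t=\lambda I+\sum_{i\le t}\Sigma_i$. For any $v$, set $y=\Lambda_t^{-1}v$. Then
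$$v=\lambda y+\sum_{i\le t}\int\langle g,y\rangle g\,{\rm d}\mathsf P_i.$$
The triangle inequality and Cauchy–Schwarz give
$$e_t(v)\le\lambda\|y\|+\sum_{i\le t}\int|\langle g,y\rangle|\,e_t(g)\,{\rm d}\mathsf P_i\le\langle v,\Lambda_t^{-1}v\rangle^{1/2}(\lambda+S_t)^{1/2}.$$
Hence $\int e_t\,{\rm d}\mathsf P_t\le[\sigma\operatorname{tr}(\Lambda_t^{-1}\Sigma_t)(\lambda+S_t)]^{1/2}$.

By concavity of the log-determinant,
$$\operatorname{tr}(\Lambda_t^{-1}\Sigma_t)\le\operatorname{tr}\log(\Lambda_t/\lambda)-\operatorname{tr}\log(\Lambda_{t-1}/\lambda).$$
Apply Cauchy–Schwarz over $t$ and telescope. ∎

**Lemma 5 (Horn, 1950, with Hölder's inequality).** If $K_1,\dots,K_n$ are composable Hilbert–Schmidt operators, the singular values of their product satisfy
$$\sum_is_i(K_1\cdots K_n)^{2/n}\le\prod_{j=1}^n\|K_j\|_{\rm HS}^{2/n}.$$

**Lemma 6 (Little Grothendieck theorem; Pisier, 2012, Section 5).** Let $\psi_1,\dots,\psi_n$ lie in a real Hilbert space and satisfy $\|\sum_ig_i\psi_i\|\le B$ for all $g\in[-1,1]^n$. Then there is a probability vector $\mu$ such that
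$$\Big\|\sum_ig_i\psi_i\Big\|^2\le\frac\pi2B^2\sum_i\mu_ig_i^2\qquad\text{for all }g\in\mathbb R^n.$$
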